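# Decomposing uncertainty with more than two states

Claude

*Autonomous unpublished manuscript*

**Abstract**

With two states, the cost of uncertainty in any decision problem is reproduced exactly by a collection of binary-action problems. We determine how closely, in relative terms, it can be reproduced with a fixed number $n\ge3$ of states. For problems with $m$ actions, collections of $k$-action problems ($n\le k\le m$) come within a factor of order $(m/k)^{\lfloor (n-1)/2\rfloor}$. No family of building blocks with $O(k)$ real parameters, definable in an o-minimal structure, has a better worst-case order. For arbitrary problems, on beliefs that give every state probability at least $\varepsilon$, $n$-action problems come within a factor of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{n-2}$. A single problem with unbounded payoffs forces this order on every definable family. The first rate is also the largest factor by which a signal that is preferred in all $k$-action problems can raise expected regret in an $m$-action problem.

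*JEL classification:* D80, D83

*Keywords:* cost of uncertainty, comparison of experiments, scoring rules, upper bound theorem

## 1 Introduction

Consider a decision-maker with many options who does not know the state of the world. Can we describe what her ignorance costs her by pretending that she faces a collection of small decisions? When there are two states, we can. Frankel and Kamenica (2018) define the *cost of uncertainty* of a belief as the expected payoff lost by not knowing the state. Their Proposition 7 shows that every decision problem has the same cost of uncertainty, at every belief, as some collection of binary-action problems.

How much of this survives with $n\ge 3$ states? We relax the requirement in two ways. First, the building blocks may come from any parametric family, subject to a definability condition that covers the usual formulas. Examples include problems with $k$ actions, variances and entropies. Second, the collection need only match the cost of uncertainty up to a factor $\lambda$. We find the order of the best $\lambda$ for every fixed $n$.

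Our first result is that, for every family with $d$ parameters and every $m\ge 2nd$, some problem with $m$ actions requires
$$\lambda\ \ge\ \Big(\frac{m}{2nd}\Big)^{\lfloor (n-1)/2\rfloor}.$$
Problems with $k$ actions have $nk$ parameters, and for $n\le k\le m$ they attain this order. The loss is therefore linear in $m/k$ with three or four states, quadratic with five or six, and so on. The exponent vanishes precisely in the two-state case.

These examples use beliefs near the boundary of the simplex. Our second result says how near the boundary one must go. If every state has probability at least $\varepsilon$, collections of $n$-action problems match any problem up to a factor of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{n-2}$. We construct one problem, with infinitely many actions and unbounded payoffs, for which no parametric family achieves a smaller order. In particular, with three states there is a valid measure of uncertainty that is not within a constant factor of any mixture from any parametric family.

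Our third result concerns signals. Suppose that everyone with at most $k\ge n$ actions weakly prefers one signal to another. Someone with $m\ge k$ actions may still have an expected regret under the first signal that is of order $(m/k)^{\lfloor (n-1)/2\rfloor}$ times her regret under the second, and no larger order is possible. Finally, we consider the ex post value of information at one fixed full-support prior. There the best factor is exactly $(m-1)/(k-1)$, for every $n\ge3$.

The two-state decomposition is related to Schervish's (1989) representation of scoring rules and to Blackwell's (1953) theorem that binary decisions suffice to compare two-state experiments. It is known that exact statements of this kind fail with more states. Binary decisions no longer determine the Blackwell order (Torgersen 1970; Bertschinger and Rauh 2014), and indecomposable convex functions of several variables are dense (Johansen 1974; Bronshtein 1978). Closest to this paper, Kleinberg et al. (2023, Theorem 20) show that with at least four outcomes, no smoothly parameterized finite-dimensional family generates all bounded proper scoring rules exactly.

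These results leave open a decomposition that is accurate to within, say, a factor of two. We rule this out, starting at three states, and prove matching upper bounds. Our regularity condition is definability rather than smoothness. De Lara (2026) characterizes when one problem values information more than another for all signals and priors, which is a stronger comparison than ours. A loose analogue of our results arises in interpolation theory, where decomposition theorems for pairs of spaces break down for triples (see Asekritova and Krugljak 1997).

Several of our tools come from discrete geometry. The link between unions of orthants and convex polytopes is due to Scarf (1973), and Bayer et al. (1998) combine it with the upper bound theorem. Products of staircases are the standard extremal unions of orthants (Kaplan et al. 2008). Our upper bound adapts shallow cuttings (Clarkson and Shor 1989; Matoušek 1992) and uses the sampling argument of Gärtner and Welzl (2001). Simply counting the pieces of a shallow cutting gives the exponent $\lfloor n/2\rfloor$. The sharp exponent requires us to control how the pieces overlap as well.

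## 2 Set-up

### 2.1 States and signals

The states are $\Omega=\{1,\dots,n\}$, with $n\ge3$ unless otherwise noted. Throughout,
$$r=\lfloor (n-1)/2\rfloor .$$
We write $x^\omega$ for the coordinates of a vector and $\delta_\omega$ for the unit vectors. Inequalities between vectors are coordinatewise. The set $\Delta_\varepsilon$ consists of the beliefs $q\in\Delta(\Omega)$ with $q^\omega\ge\varepsilon$ for all $\omega$. The symbol $c_n$ denotes a positive constant that depends only on $n$ and may differ between statements.

Signals have finitely many realizations. Under prior $q$, the signal $\pi_\alpha$ induces the random posterior $q(\alpha)$.

### 2.2 Decision problems

We use the model of Frankel and Kamenica (2018). A decision problem $\mathcal D=(A,u)$ has payoffs in $\mathbb R\cup\{-\infty\}$, with $0\cdot\infty=0$. An optimal action exists at each belief, and some action has finite payoffs in all states. An *$m$-action problem* has at most $m$ actions and finite payoffs.

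The *regret* of action $a$ is the vector $\ell_a$ with $\ell_a^\omega=\max_{a'}u(a',\omega)-u(a,\omega)$. The cost of uncertainty is
$$C_{\mathcal D}(q)=\min_{a\in A}\ \ell_a\cdot q .$$
Functions of this form are the *valid* measures of uncertainty. The same formula extends them to $\mathbb R^n_+$. The extension is finite, nonnegative, nondecreasing, homogeneous of degree one, and zero at each $\delta_\omega$.

Conversely, suppose a minimum of $k$ linear functions with nonnegative coefficients vanishes at each $\delta_\omega$. It is then the cost of uncertainty of a $k$-action problem, whose payoffs are the negated coefficients.

**Example 1.** (Elimination) The decision-maker names a state to rule out. If she names $\omega$ and $\omega$ is true, she loses $1/z^\omega$. The cost of uncertainty is $\min_\omega x^\omega/z^\omega$. With two states these are, up to scale, the nontrivial simple problems of Frankel and Kamenica.

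**Example 2.** (Staircase) Let $n=3$ and let $B$ be large. One action has regret $(0,0,1)$. For $j=1,\dots,m-1$, action $j$ has regret $(B^{-2j-1},B^{2j-1},0)$. At the vector $(B^t,B^{-t},1)$, the cost of uncertainty is $1$ for odd $t$ and at most $2/B$ for $t=2,4,\dots,2m-2$. At every vector with third coordinate $1$, it is at most $1$.

### 2.3 Collections of decision problems

Let $\mathcal F=(h_\theta)_{\theta\in\Theta}$ be a family of valid measures of uncertainty, with $\Theta\subset\mathbb R^d$ and $d\geq 1$. We call $\mathcal F$ a *parametric family with $d$ parameters* if the graph of $(\theta,q)\mapsto h_\theta(q)$ is definable in an o-minimal expansion of the real field.

Such an expansion is a class of sets containing the semialgebraic sets, closed under products, Boolean operations and projections, whose subsets of the line are finite unions of points and intervals. By Wilkie (1996), the condition holds whenever the family is specified by one finite formula built from real constants, arithmetic, $\exp$, $\log$, inequalities and quantifiers over the reals. In particular, the $k$-action problems form a parametric family with $nk$ parameters. Some regularity is necessary, since otherwise one real parameter could encode every finite problem.

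An *$\mathcal F$-environment* is a Borel measure $\mu$ on $\Theta$, not necessarily finite. Its cost of uncertainty is $K_\mu=\int h_\theta\,d\mu(\theta)$. A *finite collection* is an environment consisting of finitely many problems with finite weights.

We say that $\mathcal D$ is *$\lambda$-equivalent* to $\mu$ on a set of beliefs if, on that set,
$$K_\mu\le C_{\mathcal D}\le\lambda K_\mu .$$
If no set is named, it is all of $\Delta(\Omega)$. The case $\lambda=1$ is the equivalence of Frankel and Kamenica.

## 3 Main results

Each theorem pairs a lower bound for all parametric families with an upper bound for problems with few actions. The proofs are in Section 3.5.

### 3.1 Problems with finitely many actions

**Theorem 1.**

1. *Let $\mathcal F$ be a parametric family with $d$ parameters, and let $m\ge2nd$. Some $m$-action problem is not $(m/2nd)^r$-equivalent to any $\mathcal F$-environment.*
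2. *If $n\le k\le m$, every $m$-action problem is $c_n(m/k)^r$-equivalent to a finite collection of $k$-action problems.*

Setting $d=nk$ shows that the worst-case factor for $k$-action problems is $(m/k)^r$, up to constants that depend only on $n$, throughout the range $n\le k\le m$.

### 3.2 Beliefs away from the boundary

Let
$$\Lambda(\varepsilon)=\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{n-2}.$$

**Theorem 2.**

1. *There is a decision problem $\mathcal D^*$, with infinitely many actions and payoffs in $[-\infty,0]$, with the following property. For every parametric family $\mathcal F$ there is $c_{\mathcal F}>0$ such that, for all sufficiently small $\varepsilon$, the problem $\mathcal D^*$ is not $c_{\mathcal F}\Lambda(\varepsilon)$-equivalent on $\Delta_\varepsilon$ to any $\mathcal F$-environment.*
2. *For $\varepsilon$ below a threshold that depends only on $n$, every decision problem is $c_n\Lambda(\varepsilon)$-equivalent on $\Delta_\varepsilon$ to a finite collection of elimination problems.*

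Since $\Lambda(\varepsilon)\to\infty$, no environment from a parametric family matches $\mathcal D^*$ within a finite factor on all full-support beliefs.

### 3.3 Comparing signals

A decision-maker who observes $\pi_\alpha$ has expected regret $\mathbb E[C_{\mathcal D}(q(\alpha))]$, and she prefers signals that make it smaller. Given a prior $q$, say that $\pi_\alpha$ *dominates* $\pi_\beta$ on $\mathcal F$ if $\mathbb E[h(q(\alpha))]\le\mathbb E[h(q(\beta))]$ for every $h\in\mathcal F$.

**Theorem 3.** *Fix a full-support prior $q$.*

1. *Let $\mathcal F$ be a parametric family with $d$ parameters, and let $m\ge2nd$. There are signals $\pi_\alpha,\pi_\beta$ and an $m$-action problem $\mathcal D$ such that $\pi_\alpha$ dominates $\pi_\beta$ on $\mathcal F$, yet*
$$\mathbb E[C_{\mathcal D}(q(\alpha))]>(m/2nd)^r\,\mathbb E[C_{\mathcal D}(q(\beta))]>0 .$$
2. *If $n\le k\le m$ and $\pi_\alpha$ dominates $\pi_\beta$ on the $k$-action problems, then every $m$-action problem $\mathcal D$ satisfies*
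$$\mathbb E[C_{\mathcal D}(q(\alpha))]\le c_n(m/k)^r\,\mathbb E[C_{\mathcal D}(q(\beta))].$$

### 3.4 Discussion

Example 2 shows where the loss comes from. Along a curve, the cost of uncertainty has about $m$ peaks of height one, separated by deep valleys. A simple building block that stays low in the valleys can be high at only a few peaks, so many blocks are needed. Now take a vector that lies above all the peaks and has third coordinate one. By monotonicity, every block is at least as large there as at its own peaks. The blocks therefore add up to a large number, while the true cost is still one. Each additional pair of states accommodates another staircase, and the numbers of peaks multiply.

The restriction $k\ge n$ cannot be dropped. Suppose $k<n$, and consider the $(k+1)$-action problem with $C(x)=\min\{x^1,\dots,x^{k+1}\}$. Let $e=\delta_1+\dots+\delta_{k+1}$. If an environment of $k$-action problems has $K_\mu\le C$, almost every problem in it has zero cost at the $k+1$ vectors $e-\delta_i$, $i\le k+1$. Some action then has zero expected regret at two of these vectors, and hence at $e$. Thus $K_\mu(e)=0<C(e)$, and no finite factor works.

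Our bounds concern relative error. In the examples, the costs of uncertainty at the relevant beliefs are small, and the signals in Theorem 3 reveal the state with high probability. We make no claim about additive error, and we do not determine the best dependence of the constants on $n$.

### 3.5 Proof of Theorems 1–3

We use three published results. In the first two, $E\subset\mathbb R^p\times\mathbb R^j$ is definable in an o-minimal expansion of the real field, and $E_y=\{x:(y,x)\in E\}$ for $y\in\mathbb R^p$.

**Fact 1** (Aschenbrenner et al. 2016, Theorem 1.1, who credit this case to Karpinski and Macintyre). There is a constant $c_E$ such that, for every finite nonempty $X\subset\mathbb R^j$, there are at most $c_E|X|^p$ distinct sets $E_y\cap X$.

**Fact 2** (van den Dries 1998, Chapter 3). The number of connected components of $E_y$ is bounded uniformly in $y$.

**Fact 3** (McMullen 1970). A polyhedron in $\mathbb R^D$ defined by $N$ linear inequalities has at most $c_DN^{\lfloor D/2\rfloor}$ vertices.

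We start with the lower bounds. All three follow from one inequality.

**Lemma 1.** *Let $P,W\subset\mathbb R^n_{++}$ be finite and nonempty, and let $\bar x\ge x$ for all $x\in P$. Let $J,\gamma\ge1$. Suppose that, for each $h\in\mathcal F$, at most $J$ points $x\in P$ satisfy $h(x)>\gamma\max_W h$. Suppose also that $C_{\mathcal D}\ge1$ on $P$, that $C_{\mathcal D}\le\eta$ on $W$, and that $C_{\mathcal D}(\bar x)\le1$. If*
$$0<\lambda<\frac{|P|}{J+\gamma|P||W|\eta},$$
*then:*

*(a) $\mathcal D$ is not $\lambda$-equivalent to any $\mathcal F$-environment on the beliefs proportional to points of $P\cup W\cup\{\bar x\}$.*

*(b) At every full-support prior, some $\pi_\alpha$ dominates some $\pi_\beta$ on $\mathcal F$ while $\mathbb E[C_{\mathcal D}(q(\alpha))]>\lambda\,\mathbb E[C_{\mathcal D}(q(\beta))]>0$.*

**Proof of Lemma 1.** Take $h\in\mathcal F$. At the exceptional points of $P$ it is at most $h(\bar x)$. At the others it is at most $\gamma\sum_W h$. Hence
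$$\sum_{x\in P}h(x)\le J\,h(\bar x)+\gamma|P|\sum_{x\in W}h(x).\tag{1}$$
Integrating shows that every $K_\mu$ satisfies (1). Under $\lambda$-equivalence, homogeneity would give
$$|P|\le\sum_{x\in P}C_{\mathcal D}(x)\le\lambda\sum_{x\in P}K_\mu(x)\le\lambda\,(J+\gamma|P||W|\eta),$$
a contradiction. This proves (a).

For (b), any finite list of vectors $x_s\in\mathbb R^n_+$ that sum to $q$ defines a signal, with $\Pr(s\mid\omega)=x_s^\omega/q^\omega$. The expected posterior value of a valid measure $H$ is then $\sum_sH(x_s)$.

Take a small $\kappa>0$. Let $\pi_\alpha$ use the vectors $\kappa x$ for $x\in P$. Let $\pi_\beta$ use $\kappa J\bar x$ and the vectors $\kappa\gamma|P|x$ for $x\in W$. Complete each list with nonnegative multiples of the $\delta_\omega$ so that it sums to $q$. The added vectors contribute zero, so the two expectations are $\kappa$ times the two sides of (1). This gives dominance on $\mathcal F$.

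For $C_{\mathcal D}$, the left side of (1) is at least $|P|$ and the right side is at most $J+\gamma|P||W|\eta$. The right side is positive because $C_{\mathcal D}(\bar x)\ge1$ by monotonicity. $\square$

**Proposition 1.** *Let $\mathcal F$ be a parametric family with $d$ parameters, and let $m\ge2nd$. Some $m$-action problem satisfies the hypotheses of Lemma 1 with $\lambda=(m/2nd)^r$.*

**Proof of Proposition 1.** Put $s=\lfloor(m-1)/r\rfloor-1$. Since $m\ge 2n>4r$, we have $s\ge m/r-2>m/(2r)>m/n$. Therefore
$$\Big(\frac{s}{d+1}\Big)^r>\Big(\frac{m}{2nd}\Big)^r.\tag{2}$$

Apply Fact 1 to the sets $\{x:h_\theta(x)>\tau\}$, which have the $d+1$ parameters $(\theta,\tau)$. Let $c_E$ be the resulting constant. Choose an integer $N>s$ with $c_E\,s^{r(d+1)+1}<N$. By (2), we can then choose $B>1$ so large that
$$\frac{s^r}{(d+1)^r+2s^rN^r/B}>\Big(\frac m{2nd}\Big)^r.\tag{3}$$

For $t\in\{1,\dots,N\}^r$, let $x(t)$ have coordinate $B^{t_i}$ in state $2i-1$ and coordinate $B^{-t_i}$ in state $2i$, for $i=1,\dots,r$. Its remaining coordinates, which include state $n$, equal one. Call a set of the form $\{t:h_\theta(x(t))>\tau\}$ a *pattern*. There are at most $c_EN^{r(d+1)}$ patterns.

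*Choosing the peaks.* Draw independent, uniformly random $s$-element subsets $S_1,\dots,S_r$ of $\{1,\dots,N\}$, and let $S=S_1\times\dots\times S_r$. Consider a pattern $Y$ with more than $(d+1)^r$ points, and let $Y_i$ be its projections. Since
$$|Y|\le\prod_i|Y_i|\le\Big(\frac1r\sum_i|Y_i|\Big)^r,$$
we have $\sum_i|Y_i|\ge r(d+1)+1$. Thus
$$\Pr(Y\subset S)\le(s/N)^{r(d+1)+1}.$$
By the choice of $N$, these probabilities sum to less than one. We can therefore fix $S$ so that every pattern contained in $S$ has at most $(d+1)^r$ points.

*The decision problem.* One action has regret $\delta_n$. For each $i$ and each pair of consecutive elements $b<b'$ of $S_i\cup\{0,N+1\}$, there is an action with regret
$$B^{-b'}\delta_{2i-1}+B^{b}\delta_{2i}.$$
There are $r(s+1)+1\le m$ actions, and each state has an action with zero regret.

At $x(t)$, the first action has expected regret one, and the displayed action has expected regret $B^{t_i-b'}+B^{b-t_i}$. The latter is at most $2/B$ if $b<t_i<b'$, and at least one otherwise. So $C_{\mathcal D}(x(t))=1$ for $t\in S$, and $C_{\mathcal D}(x(t))\le2/B$ for $t\notin S$.

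Let $P=\{x(t):t\in S\}$, and let $W$ consist of the remaining points $x(t)$. Let $\bar x$ equal $B^N$ in the first $2r$ coordinates and one in the others. The first action gives $C_{\mathcal D}(\bar x)\le1$. For $h\in\mathcal F$, the pattern with $\tau=\max_Wh$ lies in $S$, so it has at most $(d+1)^r$ points. By (3), Lemma 1 applies with $J=(d+1)^r$, $\gamma=1$ and $\eta=2/B$. $\square$

The next construction does not depend on the family.

**Proposition 2.** *There is a problem $\mathcal D^*$ with the following property. For every parametric family $\mathcal F$ there is $c_{\mathcal F}>0$ such that, for all small $\varepsilon$, the hypotheses of Lemma 1 hold with $\lambda=c_{\mathcal F}\Lambda(\varepsilon)$ and with all points proportional to beliefs in $\Delta_\varepsilon$.*

**Proof of Proposition 2.** Write $\nu=n-2$. The map
$$x(y)=\big(2^{y_1},\dots,2^{y_\nu},\,2^{-(y_1+\dots+y_\nu)},\,1\big)$$
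is a homeomorphism from $\mathbb R^\nu$ onto the semialgebraic set
$$\Gamma=\{x\in\mathbb R^n_{++}:x^1\cdots x^{n-1}=1,\ x^n=1\}.$$
For $j\ge1$, set $w_j=4\nu^2\lceil\log_2(j+1)\rceil$. Let $t_1=0$ and $t_{j+1}=t_j+2w_j$, and let $T=\{t_1,t_2,\dots\}$. Define
$$\varphi(y)=\frac1\nu\max_i\operatorname{dist}(y_i,T).$$

*The decision problem.* There are three kinds of actions, with payoffs equal to the negated regrets.

- One action has regret $\delta_n$.
- For each $y\in\mathbb R^\nu_+$, action $a_y$ has regret $2^{-\varphi(y)}/x^\omega(y)$ in each state $\omega<n$, and zero in state $n$.
- One action has infinite regret in state $n-1$ and zero regret elsewhere.

If $q^{n-1}=0$, the last action is optimal. If $q^{n-1}>0$, the expected regret of $a_y$ is continuous in $y$ and at least $q^{n-1}2^{\sum_iy_i-\varphi(y)}$. This tends to infinity as $\|y\|\to\infty$, because $w_j/t_j\to0$. So an optimal action always exists. Write $C$ for the cost of uncertainty.

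Take $p\in T^\nu$ and $y\in\mathbb R^\nu_+$. The $\nu+1$ numbers $\log_2(x^\omega(p)/x^\omega(y))$, $\omega<n$, sum to zero. One of them has absolute value at least $\nu\varphi(y)$, so the largest is at least $\varphi(y)$. Hence $a_y$ has expected regret at least one at $x(p)$. Evaluating $a_y$ at $x(y)$ as well, we obtain
$$C(x(p))=1\quad(p\in T^\nu),\qquad C(x(y))\le n\,2^{-\varphi(y)}\quad(y\in\mathbb R^\nu_+).\tag{4}$$

*The test points.* Fix a large $N$, and put $t^*=t_{2N+1}=O(N\log N)$. Consider the $N^\nu$ boxes that are products of the intervals $[t_j-w_{j-1},\,t_j+w_j]$ with $N<j\le2N$. Their interiors are disjoint, and each interior contains exactly one point of $T^\nu$. Let $P$ be the image of these points under $x(\cdot)$. Let $W$ be the image of the integer points on the boundaries of the boxes.

For large $N$, we have $|W|\le(t^*+1)^\nu\le N^{2\nu}$. On the boundaries, $\varphi\ge w_N/\nu\ge4\nu\log_2N$. By (4), we may take $\eta=nN^{-4\nu}$. Finally, let $\bar x=(2^{t^*},\dots,2^{t^*},1,1)$. It lies above $P$, and $C(\bar x)\le1$.

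*Each building block reaches few peaks.* By Fact 2, there is $J\ge1$, depending only on $\mathcal F$, such that every set $\{x\in\Gamma:h_\theta(x)>\tau\}$ has at most $J$ connected components.

Every boundary point $y$ of a box is within one, in each coordinate, of an integer boundary point $y'$. Then $x(y)\le2^nx(y')$, so $h(x(y))\le2^n\max_Wh$ for every $h\in\mathcal F$. The set $\{y:h(x(y))>2^n\max_Wh\}$ therefore avoids all the boundaries. Each of its components meets the interior of at most one box, so the set contains at most $J$ of the $N^\nu$ chosen points.

Take $\gamma=2^n$. For large $N$, we have $\gamma|P||W|\eta\le n2^nN^{-\nu}\le1$. Lemma 1 thus applies for every $\lambda<N^\nu/(J+1)$.

All the points used have coordinates in $[2^{-\nu t^*},2^{t^*}]$. They are proportional to beliefs in $\Delta_\varepsilon$ if $2^{-(n-1)t^*}/n\ge\varepsilon$. Since $t^*=O(N\log N)$, this allows $N$ to be at least a constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. $\square$

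We turn to the upper bounds.

**Proposition 3.** *If $n\le k\le m$, every $m$-action problem is $c_n(m/k)^r$-equivalent to a finite collection of $k$-action problems.*

The proof takes three lemmas. Let $C$ be the cost of uncertainty. We may assume that no regret vector is zero, since otherwise $C=0$. Duplicating actions, we may assume $|A|=m$. Rounding each positive regret down to an integer power of two changes $C$ by a factor of at most two, so we assume this has been done.

Define
$$g_a(x)=\max_\omega\ell_a^\omega x^\omega,\qquad G(x)=\min_{a\in A}g_a(x).$$
Then $G\le C\le nG$. For nonempty $R\subset A$, let
$$U(R)=\{x\in\mathbb R^n_+:g_a(x)\ge1\text{ for all }a\in R\}.$$
This set is a finite union of orthants $\{x\ge z\}$. Call its minimal points *corners*. Corners are nonzero, their coordinates are zero or powers of two, and every point of $U(R)$ lies above one. Let
$$V(z)=\{a\in A:g_a(z)<1\}$$
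be the set of actions *violated* at $z$.

The first lemma is a form of the bound of Scarf (1973) and Bayer et al. (1998). We include a proof.

**Lemma 2.** *There is a constant $c$, depending only on $n$, such that if $|R|\le s$, then $U(R)$ has at most $cs^{\lfloor n/2\rfloor}$ corners. At most $cs^r$ of them have a given value in a given coordinate.*

**Proof of Lemma 2.** We prove the first bound in an arbitrary dimension $D$. Choose an integer $\sigma$ so large that $\kappa=(D(D+1))^{1/\sigma}<2$. Write $z^{[\sigma]}$ for the coordinatewise power, and consider the polyhedron
$$\Pi=\{x\in\mathbb R^D_+:\ell_a^{[\sigma]}\cdot x\ge1\text{ for all }a\in R\}.$$

If $z$ is a corner, then $z^{[\sigma]}\in\Pi$. So $z^{[\sigma]}$ lies above a convex combination of at most $D+1$ vertices of $\Pi$. The vertex $v$ with the greatest weight satisfies $v\le(D+1)z^{[\sigma]}$.

In each inner product $\ell_a^{[\sigma]}\cdot v$, some term is at least $1/D$. Hence $(Dv)^{[1/\sigma]}$ belongs to $U(R)$ and lies above some corner $z'$. It follows that $z'\le\kappa z$. Coordinates of corners are zero or powers of two, so $z'\le z$, and thus $z'=z$. We have shown that
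$$z\le(Dv)^{[1/\sigma]}\le\kappa z .$$
Since $\kappa<2$, the vertex $v$ determines $z$. Fact 3 now bounds the number of corners by $c_D(s+D)^{\lfloor D/2\rfloor}$.

For the second claim, take the corners with $z^\omega=b$ and delete coordinate $\omega$. The results are distinct corners of the $(n-1)$-dimensional system formed by the actions $a\in R$ with $\ell_a^\omega b<1$. Apply the first bound with $D=n-1$. (If that system is empty, it has just one corner.) $\square$

**Lemma 3.** *Fix $y\in U(A)$ and a distribution $\rho$ on $A$. Let $R$ consist of $s\ge1$ independent draws from $\rho$. Let $z(R)$ be the lexicographically smallest point of $U(R)\cap\{x\le y\}$. Then $z(R)$ is a corner of $U(R)$, and*
$$\mathbb E[\rho(V(z(R)))]\le \frac n{s+1}.$$

**Proof of Lemma 3.** The point exists by compactness, and it is clearly minimal in $U(R)$.

Make $s+1$ draws $a_1,\dots,a_{s+1}$. Let $R^+$ contain them all, and let $R_i$ contain all draws other than the $i$th. Call $i$ *essential* if $a_i\in V(z(R_i))$. In that case $z(R_i)$ is lexicographically strictly smaller than $z(R^+)$. Let $\omega(i)$ be the first coordinate in which the two differ.

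Suppose two essential indices $i\neq j$ have $\omega(i)=\omega(j)$. The coordinatewise maximum of $z(R_i)$ and $z(R_j)$ belongs to $U(R_i)\cap U(R_j)=U(R^+)$. It lies below $y$ and is lexicographically smaller than $z(R^+)$, which is impossible.

So at most $n$ indices are essential. By symmetry, the last one is essential with probability at most $n/(s+1)$. This probability is the expectation in the statement. $\square$

From now on, let
$$s=\Big\lfloor\frac{4nm}{k-n+1}\Big\rfloor+1 .$$
Since $k-n+1\ge k/n$, we have $s\le5n^2m/k$. A *selection* is a set $Z$ of corners of a single $U(R)$, with $1\le|R|\le s$, such that $|V(z)|\le k-n$ for every $z\in Z$.

**Lemma 4.** *There is a random selection $Z$ such that:*

*(a) each $y\in U(A)$ lies above some point of $Z$ with probability at least $1/2$;*

*(b) for each action $a$, the expected number of $z\in Z$ with $a\in V(z)$ is at most $4nc\,s^r$.*

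**Proof of Lemma 4.** There are finitely many selections. The distributions over them that satisfy (a) form a compact convex set. By the minimax theorem, it suffices to find, for each $w\in\Delta(A)$, a distribution in this set that satisfies the $w$-weighted average of the inequalities in (b).

Let $\rho$ be the equal mixture of $w$ and the uniform distribution. Draw $R$ as in Lemma 3, and let $Z$ consist of the corners $z$ of $U(R)$ with $\rho(V(z))\le2n/s$. Each such corner has
$$|V(z)|\le4nm/s<k-n+1\qquad\text{and}\qquad w(V(z))\le4n/s .$$
The first inequality shows that $Z$ is a selection. Lemma 3 and Markov's inequality give (a). Finally, Lemma 2 gives
$$\sum_aw(a)\,|\{z\in Z:a\in V(z)\}|=\sum_{z\in Z}w(V(z))\le4nc\,s^{\lfloor n/2\rfloor-1}\le4nc\,s^r.\qquad\square$$

**Proof of Proposition 3.** For a point $z$ of a selection, define
$$M_z(x)=\min_{\omega:\,z^\omega>0}\frac{x^\omega}{z^\omega},\qquad h_z(x)=\min\Big\{M_z(x),\ \min_{a\in V(z)}\ell_a\cdot x\Big\}.$$

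We claim that $h_z\le C$. If $a\in V(z)$, then $h_z(x)\le\ell_a\cdot x$ by definition. If $a\notin V(z)$, then $x\ge M_z(x)z$ gives
$$\ell_a\cdot x\ge M_z(x)\,g_a(z)\ge M_z(x)\ge h_z(x).$$
This proves the claim. In particular, $h_z$ vanishes at each $\delta_\omega$. It is a minimum of at most $n+|V(z)|\le k$ nonnegative linear functions, so it is the cost of uncertainty of a $k$-action problem.

Let $K=\mathbb E\big[\sum_{z\in Z}h_z\big]$, with $Z$ from Lemma 4. This is the cost of uncertainty of a finite collection. If $G(x)=0$, then $C(x)=K(x)=0$. By homogeneity, it remains to consider $x$ with $G(x)=1$, so that $1\le C(x)\le n$.

Such an $x$ belongs to $U(A)$, and $h_z(x)\ge1$ whenever $z\le x$. By Lemma 4(a), $K(x)\ge1/2$.

To bound $K(x)$ from above, first consider the terms with $M_z(x)\le1$. For each of them, $M_z(x)=x^\omega/b$ for some $\omega$, where $b=z^\omega$ is a power of two with $b\ge x^\omega$. By Lemma 2, each pair $(\omega,b)$ accounts for at most $cs^r$ terms. For fixed $\omega$, the numbers $x^\omega/b$ sum to at most two. These terms therefore contribute at most $2nc\,s^r$.

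Next consider the terms with $M_z(x)>1$. Choose an action $a$ with $g_a(x)=1$. Since $z\le x/M_z(x)$, we have $g_a(z)<1$, so $a\in V(z)$. By Lemma 4(b), the expected number of these terms is at most $4nc\,s^r$. Each is at most $C(x)\le n$.

Combining the bounds gives
$$\frac{C}{2n}\le K\le6n^2c\,s^r\,C .$$
Rescaling $K$ and using $s\le5n^2m/k$ completes the proof. $\square$

**Proposition 4.** *For $\varepsilon$ below a threshold that depends only on $n$, every decision problem is $c_n\Lambda(\varepsilon)$-equivalent on $\Delta_\varepsilon$ to a finite collection of elimination problems.*

**Proof of Proposition 4.** Let $C$ be the cost of uncertainty. If $C(1,\dots,1)=0$, then $C=0$. Otherwise, scale so that $C(1,\dots,1)=1$. Then $\min_\omega x^\omega\le C(x)\le\max_\omega x^\omega$. Set
$$L=\lceil\log_2(1/\varepsilon)\rceil,\qquad s=\lceil\tfrac12\log_2L\rceil,\qquad b=\lceil(2L+1)/s\rceil .$$

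*The collection.* Divide $\{-L,\dots,L\}$ into $b$ intervals of at most $s$ consecutive integers. Their products divide $\{-L,\dots,L\}^n$ into cubes. Let $X$ be the set of grid points $v$ with $C(2^{v^1},\dots,2^{v^n})\ge1$.

For each cube $Q$ that meets $X$, let $z(Q)\in Q$ be the coordinatewise minimum of $X\cap Q$. Let $Z$ be the set of minimal elements among the points $z(Q)$, and define
$$K(x)=\sum_{z\in Z}\min_\omega x^\omega2^{-z^\omega}.$$
This is the cost of uncertainty of a finite collection of elimination problems.

*A counting bound.* For $j\in\{1,2\}$, at most $nb^{\,n-1-j}$ points of $Z$ have prescribed values in $j$ given coordinates. Indeed, such points lie in distinct cubes, indexed by $\{1,\dots,b\}^{n-j}$. If two indices differed by a positive multiple of $(1,\dots,1)$, the two points would be comparable, contradicting minimality. The index set is covered by at most $nb^{\,n-1-j}$ lines in that direction, which proves the bound.

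*Comparing $K$ and $C$.* Take $q\in\Delta_\varepsilon$, and put $x=q/C(q)$ and $y^\omega=\log_2x^\omega$. Then $C(x)=1$ and $y\in[-L,L]^n$. The coordinatewise ceiling of $y$ belongs to $X$, so it lies above a point of $Z$. Hence $K(x)\ge1/2$.

Each term of $K(x)$ that is at most one equals $2^{y^\omega-z^\omega}$ for some $\omega$ with $z^\omega\ge y^\omega$. By the counting bound with $j=1$ and a geometric sum, these terms contribute at most $2n^2b^{\,n-2}$.

Now take a term greater than one. It comes from a point $z=z(Q)$ with $z^\omega<y^\omega$ for all $\omega$. Call $\omega$ *close* if $z^\omega>y^\omega-s$. Every $v\in X\cap Q$ has $v^\omega\ge y^\omega$ for some $\omega$, since otherwise monotonicity and homogeneity would give $C(2^{v^1},\dots,2^{v^n})<C(x)=1$. Any such $\omega$ is close, because $v$ and $z$ lie in the same cube.

If only one coordinate $\omega$ were close, all $v\in X\cap Q$ would have $v^\omega\ge y^\omega$. This would give $z^\omega\ge y^\omega$, a contradiction. So at least two coordinates are close. The term is then less than $2^s$. By the counting bound with $j=2$, there are at most $n^3s^2b^{\,n-3}$ such terms.

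Altogether,
$$\tfrac12\le K(x)\le2n^2b^{\,n-2}+n^3s^22^sb^{\,n-3}.$$
Since $2^s\le2\sqrt L$, we have $s^22^s\le b$ for large $L$. The right side is then at most $2n^3b^{\,n-2}\le c_n\Lambda(\varepsilon)$. Rescaling $K$ completes the proof. $\square$

The theorems now follow.

**Proof of Theorem 1.** Part 1 follows from Proposition 1 and Lemma 1(a). Part 2 is Proposition 3. $\square$

**Proof of Theorem 2.** Part 1 follows from Proposition 2 and Lemma 1(a). Part 2 is Proposition 4. $\square$

**Proof of Theorem 3.** Part 1 follows from Proposition 1 and Lemma 1(b). For part 2, Proposition 3 gives a finite collection of $k$-action problems with $K\le C_{\mathcal D}\le\lambda K$, where $\lambda=c_n(m/k)^r$. By dominance,
$$\mathbb E[C_{\mathcal D}(q(\alpha))]\le\lambda\,\mathbb E[K(q(\alpha))]\le\lambda\,\mathbb E[K(q(\beta))]\le\lambda\,\mathbb E[C_{\mathcal D}(q(\beta))].\qquad\square$$

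## 4 Measures of information

Frankel and Kamenica pair each cost of uncertainty with an ex post value of information. If $a^*$ is the optimal action chosen at the prior $q$, news that moves the belief to $p$ is worth
$$v_{\mathcal D}(p,q)=\max_a\mathbb E_p[u(a,\omega)-u(a^*,\omega)].$$
The value $v_\mu$ for an environment is the integral of the values for its problems, with optimal actions chosen measurably.

Suppose the prior is known, so that the collection can be tailored to it. How closely can a collection match the value of every piece of news? Here the answer does not grow with the number of states.

**Proposition 5.** *Let $n\ge3$ and $2\le k\le m$, and fix a full-support prior $q$. For every $m$-action problem $\mathcal D$, there is a finite collection $\mu$ of $k$-action problems such that*
$$v_\mu(p,q)\le v_{\mathcal D}(p,q)\le\frac{m-1}{k-1}\,v_\mu(p,q)\qquad\text{for all }p .$$
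*For some $m$-action problem, no environment of $k$-action problems achieves a smaller factor.*

The proof is in the Appendix. The difference from Theorem 1 arises because a fixed prior singles out one default action. Every other action can then be compared with that default alone. The cost of uncertainty ranges over all beliefs, and no default serves them all.

## 5 Appendix A

**Proof of Proposition 5.** For the upper bound, duplicate actions so that there are exactly $m$. Keep $a^*$ as the action chosen at $q$, together with a uniformly random set of $k-1$ of the other actions. At any $p$, the restricted problem has a value between zero and $v_{\mathcal D}(p,q)$. With probability at least $(k-1)/(m-1)$, it contains an action that is optimal at $p$, and its value then equals $v_{\mathcal D}(p,q)$. Averaging gives the result.

For the lower bound, choose a plane through $q$ in the affine hull of $\Delta(\Omega)$. Give it affine coordinates $(\xi,\zeta)$ with origin $q$, scaled so that $[-m^2,m^2]^2$ lies in the simplex. For $i=1,\dots,m-1$, let
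$$f_i(\xi,\zeta)=\frac{2i\xi-i^2-\zeta}{m^2-i^2},$$
and extend $f_i$ affinely to $\Delta(\Omega)$. Action $i$ has expected payoff $f_i$, and action $0$ has payoff zero. Action $0$ is uniquely optimal at $q$, so
$$v(p):=v_{\mathcal D}(p,q)=\max\{0,f_1(p),\dots,f_{m-1}(p)\}.$$

Let $b_i=(i,i^2)$ and $\bar p=(0,-m^2)$. Then $f_j(b_i)=-(i-j)^2/(m^2-j^2)$ and $f_j(\bar p)=1$. Thus $v(b_i)=0$ and $v(\bar p)=1$. Moreover, every $f_j$ is strictly negative at the midpoint of two distinct points $b_i$.

Put $p_i=(1-\eta)b_i+\eta\bar p$, so that $v(p_i)\ge\eta$. Choose $\eta>0$ small enough that $v$ vanishes at the midpoint of any two distinct points $p_i$.

Suppose $v_\mu(\cdot,q)\le v\le\lambda v_\mu(\cdot,q)$. Almost every problem in $\mu$ has a value $\tilde v$ that vanishes at all the $b_i$ and at all these midpoints. This value is the maximum of zero and at most $k-1$ affine functions. None of the affine functions is positive at two points $p_i$, since it would then be positive at their midpoint. So $\tilde v$ is positive at no more than $k-1$ of the $p_i$.

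By convexity, $\tilde v(p_i)\le\eta\,\tilde v(\bar p)$. Hence $\sum_i\tilde v(p_i)\le(k-1)\eta\,\tilde v(\bar p)$. Integrating gives
$$(m-1)\eta\le\lambda\sum_iv_\mu(p_i,q)\le\lambda(k-1)\eta\,v_\mu(\bar p,q)\le\lambda(k-1)\eta .$$
Therefore $\lambda\ge(m-1)/(k-1)$. $\square$
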